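# Agreeing with Half of Every Layer: A Tight $n^{4/5}$ Bound for Multilayer Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Every instance of Correlation Clustering has a clustering that misclassifies at most half of the total weight. We ask how much of this guarantee survives when one clustering of $n$ elements must serve $L$ layers. For every fixed $L\ge 6$, we show that under the probability constraint, the worst-case optimal value of the maximal disagreements over the layers is
$$\frac12\binom n2+\Theta(n^{4/5}).$$
The same holds for unweighted layers when $L\ge14$. For the upper bound, we design a randomized polynomial-time algorithm that comes within $O(L^3n^{4/5})$ of half of the weight on every layer. It outputs two large clusters and at most $2L$ small ones. For fixed $L$, this improves the linear error term given by the argument of Kühn and Osthus for simultaneous cuts, and we show that two clusters cannot achieve such an improvement. We also prove that the error term is $\Theta(n\log L)$ when $n^2\le L\le 2^n$.

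## 1 INTRODUCTION

In *Correlation Clustering* (Bansal et al., 2004), each pair from a set $V$ of $n$ elements carries weights expressing its similarity and its dissimilarity. A clustering pays the similarity weight of each pair it separates and the dissimilarity weight of each pair it keeps together. This total is called its *disagreements*. The disagreements of the one-cluster solution and of the all-singletons solution add up to the total weight. Hence, however inconsistent the data are, some clustering agrees with at least half of them.

Miyauchi et al. (2026) introduced *Multilayer Correlation Clustering*, in which $L$ such inputs, called *layers*, share the set $V$. A clustering is evaluated by the $\ell_p$-norm of its vector of disagreements on the layers. They emphasize the case $p=\infty$, which protects the worst-treated layer. This is a natural objective when each layer is the opinion of an agent.

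Their work compares algorithms with the optimum. We ask what can be promised about the optimum itself:

> *Is there always one clustering that agrees with half of every layer? If not, by how much can the best clustering fall short?*

The two trivial clusterings no longer help, as they already fail on an all-similar layer together with an all-dissimilar layer. Suppose that all weights are at most $1$. If pairs could be decided independently of one another, the rounding of Beck and Fiala (1981) would give a shortfall of $O(L)$ for every $n$. Any growth with $n$ is therefore caused by transitivity. A random bipartition has shortfall $O(n\sqrt L)$, by the argument of Kühn and Osthus (2007). For fixed $L$ we know of no better bound in the literature, and a linear error looks natural, since moving one element changes up to $n-1$ pairs.

### 1.1 Our Contribution

We show that for every fixed $L\ge 6$, the worst-case shortfall is $\Theta(n^{4/5})$.

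We first design an algorithm whose output is within $O(L^3n^{4/5})$ of half of the total weight on every layer (Theorem 1). It applies to arbitrary weights in $[0,1]$. The algorithm builds two large clusters by a random walk. The walk accumulates an error, but we force this error to have a form that a few small clusters can cancel.

We then construct six layers on which every clustering falls short by $\Omega(n^{4/5})$ (Theorem 2). Fourteen layers suffice in the unweighted case. The construction explains the exponent. Suppose that we want an error well below $k$.

1. Three layers on a set of $2k$ elements force a fraction $\tau=\Omega(k^{-1/2})$ of that set to lie outside any two clusters.
2. These elements are separated from almost everything. A fourth layer requires this loss to be made up, which takes a relative imbalance of $\Omega(\sqrt\tau)$ between the large clusters.
3. Two layers supported on a star detect the imbalance as an error of $\Omega(\sqrt\tau\,n)$.

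The bounds $k$ and $nk^{-1/4}$ meet at $k=n^{4/5}$.

Finally, we give two complementary results. Any sublinear guarantee requires the number of clusters to grow with $L$ (Theorem 3). For $n^2\le L\le 2^n$, the shortfall is $\Theta(n\log L)$ (Theorem 4).

The main text gives the statements and the ideas. Complete proofs are in the Appendix.

## 2 RELATED WORK

**Correlation Clustering with layers.** Miyauchi et al. (2026) gave an $O(L\log n)$-approximation for general weights and a $4$-approximation under the probability constraint. They also turned any single-layer $\alpha$-approximation for the latter case into an $(\alpha+2)$-approximation. For recent single-layer ratios, see García-Soriano and Schohn (2026). Chen et al. (2017) studied a multilayer model from the parameterized viewpoint. These results do not bound the optimal value. Moreover, when the optimum is half of the total weight, every clustering is a $2$-approximation.

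**Simultaneous cuts.** The closest earlier result is due to Kühn and Osthus (2007). Answering a question of Bollobás and Scott (2002), they showed that $L$ graphs with $m_1,\dots,m_L$ edges on a common vertex set have a bipartition that cuts at least $m_\ell/2-\sqrt{Lm_\ell/2}$ edges of the $\ell$-th graph, for every $\ell$. Their second-moment proof also works with signed weights. They further note that for graphs of bounded degree, a theorem of Bollobás and Scott (2004) gives a bounded error. Our layers are signed and may be dense, and the number of parts is free.

**Discrepancy.** Dupré la Tour and Fujii (2025) and Hollender et al. (2025) bound $|f(S)-f(V\setminus S)|$ simultaneously for several non-additive functions $f$. This does not address our question, because the disagreements of a bipartition do not change when its sides are swapped.

Our algorithm uses several known tools. Rounding by a random walk comes from Bansal (2010) and Lovett and Meka (2015). Lemma 2 adapts the method of Beck and Fiala (1981) to quadratic functions. The reweighting in Lemma 3 is a regularized version of the coherence-reducing reweighting of Cohen et al. (2015). We also use the barycentric spanners of Awerbuch and Kleinberg (2008).

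## 3 PROBLEM FORMULATION

Let $E$ be the set of unordered pairs of distinct elements of $V$. Layer $\ell\in[L]$ consists of weights $w^+_\ell,w^-_\ell\colon E\to[0,1]$, with total $W_\ell=\sum_{e\in E}(w^+_\ell(e)+w^-_\ell(e))$. A clustering $\mathcal C$ is a partition of $V$. The value $\mathsf{Disagree}_\ell(\mathcal C)$ is the sum of $w^+_\ell$ over the pairs that $\mathcal C$ separates and of $w^-_\ell$ over the other pairs.

The *probability constraint* says that $w^+_\ell+w^-_\ell\equiv1$, in which case $W_\ell=\binom n2$. If in addition all weights are $0$ or $1$, the instance is *unweighted*.

**Problem 1.** *Given $V$ and $(w^+_\ell,w^-_\ell)_{\ell\in[L]}$, find a clustering $\mathcal C$ that minimizes the* excess
$$\max_{\ell\in[L]}\big(\mathsf{Disagree}_\ell(\mathcal C)-W_\ell/2\big).$$

Let $\Delta(n,L)$ be the largest optimal value of Problem 1 over instances with the probability constraint. Thus $\frac12\binom n2+\Delta(n,L)$ is the worst-case optimum of Multilayer Correlation Clustering with $p=\infty$ on these instances. We have $\Delta(n,1)=0$. Duplicating a layer shows that $\Delta(n,L)$ is nondecreasing in $L$.

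Define $a(u,v)=(w^+_\ell(u,v)-w^-_\ell(u,v))_{\ell\in[L]}\in[-1,1]^L$ and $a(v,v)=0$. Every such $a$ arises under the probability constraint, by taking $w^\pm_\ell=(1\pm a_\ell)/2$. Let $s_{\mathcal C}(u,v)$ be $1$ if $u$ and $v$ share a cluster and $-1$ otherwise. The *margin vector* of $\mathcal C$ is
$$M(\mathcal C)=\sum_{\{u,v\}\in E}a(u,v)\,s_{\mathcal C}(u,v),$$
and it satisfies
$$\mathsf{Disagree}_\ell(\mathcal C)=\tfrac12W_\ell-\tfrac12M_\ell(\mathcal C).\tag{1}$$

For $x\in\mathbb R^V$ and $v\in V$, define the following vectors in $\mathbb R^L$:
$$Q(x)=\sum_{\{u,v\}\in E}a(u,v)x_ux_v,\qquad g_v(x)=\sum_{u\in V}a(u,v)x_u,\qquad d_v=g_v(\mathbf 1).$$
A vector $x\in\{\pm1\}^V$ describes a bipartition with margin vector $Q(x)$. We will repeatedly use
$$Q(x+h)=Q(x)+\sum_vh_vg_v(x)+Q(h),\qquad \|Q(h)\|_\infty\le\tfrac12\|h\|_1^2.\tag{2}$$

In a vector equation, $O(t)$ denotes a vector whose $\ell_\infty$-norm is at most an absolute constant times $t$. Running times count arithmetic operations and square roots at unit cost.

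## 4 ALGORITHM FOR PROBLEM 1

In this section, we find a clustering with $M(\mathcal C)=O(L^3n^{4/5})$.

### 4.1 The Proposed Algorithm

For uniformly random $x\in\{\pm1\}^V$, the products $x_ux_v$ are orthonormal, so $\mathbb E\|Q(x)\|_2^2\le L\binom n2$. Hence $\|Q(x)\|_\infty\le n\sqrt L$ with probability at least $1/2$. This suffices if $L>n^{2/25}$ or if $n$ is bounded. We therefore assume that $L\le n^{2/25}$ and that $n$ exceeds a large absolute constant. Set
$$\epsilon=26Ln^{-2/5},\qquad \rho=\frac1{1+L\epsilon},\qquad \sigma=\sqrt{\rho^{-2}-1-L\epsilon^2},\qquad r=\Big\lceil\frac{4(L+1)}\sigma\Big\rceil .$$
Since $L\epsilon=o(1)$, we have $2L\epsilon\le\sigma^2\le3L\epsilon$. Consequently,
$$\sigma=\Theta(Ln^{-1/5}),\qquad \sigma\le\tfrac12,\qquad 1-\rho\le\sigma^2,\qquad \sqrt n\log n=O(\sigma^2n).\tag{3}$$
Our target is an error of $O(L^2\sigma n)$.

Each element receives one of $2L+1$ *options*. Option $0$ places $v$ in one of the two large clusters, according to a sign $x_v$. The options $(j,+)$ and $(j,-)$, for $j\in[L]$, are the small clusters.

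We relax both choices. We allow $x\in[-1,1]^V$, and a *fractional assignment* $y$ gives each $v$ a probability vector $y_v$ over its options. An element $v$ is *fractional* if $y_v$ is not a point mass. Define
$$F(x,y)=\sum_{\{u,v\}\in E}a(u,v)\sum_{b,b'}y_u(b)\,y_v(b')\,\kappa_{uv}(b,b'),\qquad
\kappa_{uv}(b,b')=\begin{cases}x_ux_v& b=b'=0,\\ 1&b=b'\ne0,\\ -1&b\ne b'.\end{cases}$$
If $x\in\{\pm1\}^V$ and no element is fractional, then $(x,y)$ describes a clustering with margin vector $F(x,y)$.

A *spanner* of $U\subseteq V$ is a set $U'\subseteq U$ of size at most $L$ such that every $d_v$ with $v\in U$ is a linear combination of $(d_u)_{u\in U'}$ with coefficients in $[-2,2]$. A spanner always exists and can be found in polynomial time (Awerbuch and Kleinberg, 2008).

The two subroutines of Algorithm 1 are specified in Section 4.2.

> **Algorithm 1**
>
> **Input:** $V$ and $(w^+_\ell,w^-_\ell)_{\ell\in[L]}$.
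>
> 1. For $i=1,\dots,r$, let $X_i$ be a spanner of $V\setminus(X_1\cup\dots\cup X_{i-1})$. Let $X=X_1\cup\dots\cup X_r$.
> 2. Compute $x,z^1,\dots,z^L$ by Lemma 1.
> 3. Give option $0$ to all elements of $X$. For $v\notin X$, set $y_v(0)=\rho$ and $y_v(j,\pm)=\rho\epsilon(1\pm z^j_v)/2$.
> 4. Round $y$ by Lemma 2. Let $R$ be the set of elements that remain fractional, and let $e=\sum_{v\in R}(1-y_v(0))\,d_v$. Then give option $0$ to all elements of $R$.
> 5. Find a vertex $x'$ of the polytope
> $$\Big\{x'\in[-1,1]^X:\ \sigma\sum_{u\in X}(x'_u-\sigma)\,d_u=-e\Big\}.$$
> For each $u\in X$, replace $x_u$ by the sign of $x'_u$, taking $+1$ if $x'_u=0$.
> 6. Return the clustering described by $(x,y)$.

The set $X$ is a reserve for the final repair. Moving one element between a small and a large cluster can change a margin by order $n$, so Step 4 may leave a large error $e$. Moving an element $u$ between the two large clusters changes the margin vector by only about $2\sigma d_u$. Step 5 uses these finer moves to remove $e$.

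### 4.2 Analysis of Algorithm 1

The key lemma rounds the vector $\sigma\mathbf 1$ while controlling the form of the error.

**Lemma 1.** *Let $X\subseteq V$. In polynomial time and with probability at least $1/2$, one can find $x,z^1,\dots,z^L\in[-1,1]^V$ such that $x_v=\sigma$ for $v\in X$, $x_v\in\{\pm1\}$ for $v\notin X$, and*
$$Q(x)+\epsilon^2\sum_{j\in[L]}Q(z^j)=\sigma^2Q(\mathbf 1)+O(L\sigma n),\tag{4}$$
$$g_v(x)=\sigma d_v+O(\sqrt n\log n)\qquad\text{for all }v\in V.\tag{5}$$

The proof takes small random steps that are almost orthogonal to the gradients of $Q$. This leaves a second-order drift, which depends only on the off-diagonal entries of the covariance matrix of the step. When $k$ coordinates are still moving, we choose this matrix to be a diagonal matrix minus a positive semidefinite matrix with entries $O(L/k)$. The drift is then the negative of a nonnegative combination of vectors $Q(z)$ with $z\in[-1,1]^V$. While $k\ge n^{4/5}$, the coefficients sum to $O(L^2n^{-4/5})$. Afterwards the drift is small enough to ignore.

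The second lemma rounds an assignment that is already almost integral. Let
$$\Lambda(y)=\sum_v(1-y_v(0)),\qquad \Psi(y)=\sum_v(1-\|y_v\|_2^2).$$

**Lemma 2.** *Given $x\in[-1,1]^V$ and a fractional assignment $y$, one can find in polynomial time a fractional assignment $y'$ with at most $L+1$ fractional elements such that $\operatorname{supp}y'_v\subseteq\operatorname{supp}y_v$ for all $v$, $\Lambda(y')=\Lambda(y)$, and*
$$\|F(x,y')-F(x,y)\|_\infty\le(L+1)\Psi(y).$$

The small clusters of Step 3 have two effects. Up to the common factor $\rho^2$, they add $\epsilon^2\sum_jQ(z^j)$ to the margin vector, and by separating additional pairs they subtract $\sigma^2Q(\mathbf 1)$. By (4), the result is nearly zero. Steps 4 and 5 preserve this, which gives the following theorem.

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given any instance of Problem 1, outputs with probability at least $1/2$ a clustering $\mathcal C$ with at most $2L+2$ clusters such that*
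$$\big|\mathsf{Disagree}_\ell(\mathcal C)-W_\ell/2\big|=O(L^3n^{4/5})\qquad\text{for every }\ell\in[L].$$

## 5 LOWER BOUNDS WITH PROBABILITY CONSTRAINT

### 5.1 The Six-Layer Instance

We specify a layer by writing its margin as a linear function of the signs $s(u,v)=s_{\mathcal C}(u,v)$ with coefficients in $[-1,1]$.

Let $k$ be the largest even integer not exceeding $n^{4/5}$. Partition $V$ into a single element $o$, sets $A_1$ and $A_2$ of size $k$, and a set $B$ of size $N=n-2k-1$. For large $n$ we have $N\ge\max\{3k,n/2\}$. Put $A=A_1\cup A_2$. Let $f_i\colon V\to\{0,\pm1\}$ be $+1$ on half of $A_i$, $-1$ on the other half, and $0$ elsewhere. Define
$$S_{oB}=\sum_{v\in B}s(o,v),\qquad S_{AB}=\sum_{u\in A,\,v\in B}s(u,v),\qquad S_{AA}=\sum_{\{u,v\}\in E:\,u,v\in A}s(u,v),$$
$$\Phi_{ii}=\sum_{\{u,v\}\in E}f_i(u)f_i(v)s(u,v),\qquad \Phi_{ij}=\sum_{u\in A_i,\,v\in A_j}f_i(u)f_j(v)s(u,v)\quad(i\ne j).$$
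The six layers have margins
$$\Phi_{12},\qquad \Phi_{11}-\Phi_{12},\qquad \Phi_{22}-\Phi_{12},\qquad \frac{3k}NS_{AB}-S_{AA},\qquad S_{oB},\qquad -S_{oB}.\tag{6}$$

**Analysis.** Suppose that no margin is much below zero. The first three layers then force a $2\times2$ Gram matrix to be far from singular. Two clusters can only produce a singular matrix, so $\Omega(\sqrt k)$ elements of $A$ must lie outside any two clusters. The last three layers bound the number of such elements from above, and the two bounds conflict.

**Theorem 2.** *For all sufficiently large $n$, every clustering has excess at least $n^{4/5}/21$ on the layers (6). The same bound holds for an unweighted instance with $14$ layers.*

**Corollary 1.** *(i) For every fixed $L\ge6$, we have $\Delta(n,L)=\Theta(n^{4/5})$. For every fixed $L\ge14$, the same holds when only unweighted instances are allowed.*

*(ii) Any $L$ graphs on a common set of $n$ vertices have a vertex partition that cuts half of the edges of each graph, up to an additive error of $O(L^3n^{4/5})$ in either direction. The order $n^{4/5}$ is optimal for every fixed $L\ge9$.*

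### 5.2 Few Clusters and Many Layers

The Gram matrix argument also shows that the small clusters in Algorithm 1 are necessary.

**Theorem 3.** *For $q\ge2$ and $n\ge2q$, there is an instance with the probability constraint and $q^2$ layers on which every clustering with at most $q$ clusters has excess $\Omega(n/q^2)$.*

When the layers are numerous, the advantage of small clusters disappears, and a random bipartition attains the worst-case bound up to a constant factor.

**Theorem 4.** *For all $L\ge2$, we have $\Delta(n,L)=O(n\log L)$. There is a constant $C_0$ such that $\Delta(n,L)=\Omega(n\log(L/n))$ whenever $C_0n\le L\le2^n$, even for unweighted instances. In particular, $\Delta(n,L)=\Theta(n\log L)$ for large $n$ and $n^2\le L\le2^n$.*

## 6 CONCLUSIONS

We have determined, up to constant factors, how close one clustering can come to agreeing with half of every layer, for every fixed $L\ge6$ and for $n^2\le L\le2^n$. Three questions remain.

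First, we have not determined the order of $\Delta(n,L)$ for $2\le L\le5$. Second, the best bound of the form $c(L)\,n^{4/5}$ has $c(L)=O(L^3)$ by Theorem 1, and $c(L)=\Omega(L^{1/5})$ by Theorem 4 with $n=\Theta(L)$. What is its true growth? Third, our walk takes very small steps, so its polynomial running time is impractical. Can the same guarantee be obtained in time nearly linear in the input size?

## A OMITTED CONTENTS IN SECTION 4

### A.1 The Covariance of One Step

**Lemma 3.** *Let $4L\le k\le n$ and $G\in[-n,n]^{k\times L}$. In polynomial time one can find a diagonal matrix $D$ and vectors $\zeta^1,\dots,\zeta^L\in\mathbb R^k$, with $\sum_j(\zeta^j_v)^2\le1$ for every $v$, such that*
$$\Sigma=D-\frac{8L}k\sum_{j\in[L]}\zeta^j(\zeta^j)^\top$$
*satisfies $0\preceq\Sigma\preceq I$, $G^\top\Sigma G\preceq I$, and $\operatorname{tr}\Sigma\ge k/2$.*

*Proof.* Let $G_v\in\mathbb R^L$ be the $v$-th row of $G$, written as a column. For a positive diagonal matrix $D$, put
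$$H=I+G^\top DG,\qquad \lambda_v=D_{vv}\,G_v^\top H^{-1}G_v.$$
Then $\sum_v\lambda_v=\operatorname{tr}(I-H^{-1})\le L$.

Start with $D=I$. While some $v$ has $\lambda_v>8L/k$, halve $D_{vv}$. Since $\lambda_v\le D_{vv}Ln^2$, each entry is halved $O(\log n)$ times.

A halving can only increase $H^{-1}$ in the semidefinite order. It therefore decreases $\lambda_v$ by a factor of at most $2$ and decreases no other $\lambda_u$. Thus every index that has ever been halved has $\lambda_v>4L/k$ at the end. There are at most $k/4$ such indices, so $\operatorname{tr}D\ge3k/4$.

Let $Z=DGH^{-1}G^\top D$. This matrix is positive semidefinite, has rank at most $L$, and satisfies $Z_{vv}=D_{vv}\lambda_v\le8L/k$. Factoring it as $Z=\frac{8L}k\sum_j\zeta^j(\zeta^j)^\top$ gives the required vectors. Since $\operatorname{tr}Z\le L\le k/4$, the matrix $\Sigma=D-Z$ has trace at least $k/2$.

Finally, with $Y=D^{1/2}G$, we have
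$$\Sigma=D^{1/2}\big(I-Y(I+Y^\top Y)^{-1}Y^\top\big)D^{1/2}=D^{1/2}(I+YY^\top)^{-1}D^{1/2}.$$
Hence $0\preceq\Sigma\preceq I$ and $G^\top\Sigma G=Y^\top(I+YY^\top)^{-1}Y\preceq I$. ∎

### A.2 Proof of Lemma 1

**The walk.** Let $\delta=n^{-3}$. Start from $x=\sigma\mathbf 1$ and perform $t_{\max}=\lceil40\delta^{-2}\log_2n\rceil$ steps. Call $v$ *alive* if $v\notin X$ and $|x_v|\le1-n^{-2}$. Let $k$ be the current number of alive elements.

If $k<4L$, the step does nothing. Otherwise the step is *active*. We apply Lemma 3 to the matrix $G$ whose rows are the vectors $g_v(x)$ of the alive elements, and we factor $\Sigma=KK^\top$. We draw $\xi\in\{\pm1\}^k$ uniformly and add $h=\delta K\xi$ to $x$. Vectors indexed by the alive elements are extended by zeros.

We have $\|h\|_2\le\delta\sqrt n\le n^{-2}$, so $x$ stays in $[-1,1]^V$. Only alive coordinates move, so $k$ never increases.

**Duration.** Phase $i$ consists of the active steps with $2^i\le k<2^{i+1}$. Let $T_i$ be $\delta^2$ times the number of these steps. Fewer than $2^{i+1}$ coordinates move during phase $i$, so $\|x\|_2^2$ increases by at most $2^{i+1}$ over the phase. Each step of the phase increases $\|x\|_2^2$ by $\delta^2\operatorname{tr}\Sigma\ge\delta^22^{i-1}$ in conditional expectation. Therefore
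$$\mathbb E\,T_i\le4.\tag{7}$$
There are at most $\log_2n$ phases. By Markov's inequality, with probability at least $9/10$ not all steps are active, and so the walk ends with $k<4L$.

**Noise.** By (2), an active step changes $Q(x)$ by $G^\top h+Q(h)$. Since $Q$ has no diagonal terms, the conditional expectation of this change is
$$\delta^2\sum_{\{u,v\}\in E}a(u,v)\Sigma_{uv}=-\frac{8L\delta^2}k\sum_{j\in[L]}Q(\zeta^j).\tag{8}$$
Each coordinate of $G^\top h$ has conditional second moment at most $\delta^2$. Also, $\|Q(h)\|_\infty\le n^2\delta^2/2\le\delta/2$. Thus each coordinate of the change has conditional variance at most $3\delta^2$.

Let $\eta$ be the total change of $Q(x)$ minus the sum of the terms (8). Martingale differences are orthogonal, so $\mathbb E\|\eta\|_2^2\le3L\delta^2t_{\max}=O(L\log n)$. With probability at least $9/10$, we therefore have $\eta=O(\sqrt{L\log n})$.

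**Late phases.** Consider the phases with $2^i<n^{4/5}$. By the Cauchy–Schwarz inequality, $|\sum_j\zeta^j_u\zeta^j_v|\le1$. Hence the term (8) has $\ell_\infty$-norm at most $\frac{8L\delta^2}k\binom k2\le4Lk\delta^2$. By (7), the expected sum of these norms is at most
$$\sum_{i:\,2^i<n^{4/5}}16L\cdot2^{i+1}\le64Ln^{4/5}.$$
With probability at least $9/10$, the late terms therefore sum to $O(Ln^{4/5})=O(\sigma n)$.

**Early phases.** Over the phases with $2^i\ge n^{4/5}$, the terms (8) sum to $-\sum_t\mu_tQ(\omega^t)$ for some coefficients $\mu_t\ge0$ and vectors $\omega^t\in[-1,1]^V$. Each step contributes total coefficient $8L^2\delta^2/k$. By (7),
$$\mathbb E\sum_t\mu_t\le\sum_{i:\,2^i\ge n^{4/5}}\frac{32L^2}{2^i}\le64L^2n^{-4/5}\le\frac{\epsilon^2}{10}.$$
Hence $\sum_t\mu_t\le\epsilon^2$ with probability at least $9/10$.

We now apply Carathéodory's argument. If more than $L$ coefficients are positive, the corresponding vectors satisfy a nontrivial relation $\sum_t\nu_tQ(\omega^t)=0$. Choose its sign so that $\sum_t\nu_t\le0$. Then some $\nu_t$ is negative, and we add a positive multiple of $\nu$ to $\mu$ until a coefficient vanishes. This preserves $\sum_t\mu_tQ(\omega^t)$ and does not increase $\sum_t\mu_t$.

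At the end, at most $L$ terms remain. Let $z^1,\dots,z^L$ be the corresponding vectors $\sqrt{\mu_t}\,\omega^t/\epsilon$, padded with zero vectors if necessary. They lie in $[-1,1]^V$, and the early terms sum to $-\epsilon^2\sum_jQ(z^j)$. The walk starts with $Q(x)=\sigma^2Q(\mathbf 1)$, so (4) holds when it ends.

**Gradients.** Fix $v$ and $\ell$, and let $b=(a_\ell(u,v))_u$, restricted to the alive elements. An active step changes the $\ell$-th coordinate of $g_v(x)$ by $\delta\langle K^\top b,\xi\rangle$. Since $\|K^\top b\|_2^2\le n$, this increment is conditionally subgaussian with variance proxy $\delta^2n$. The total change therefore exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2n\delta^2t_{\max}))$. Initially $g_v(x)=\sigma d_v$. A union bound over the at most $n^2$ pairs $(v,\ell)$ gives (5) with probability at least $9/10$.

**Final rounding.** The five events above hold together with probability at least $1/2$. In that case, round every $x_v$ with $v\notin X$ to a nearest sign. This changes $x$ by at most $4L+1$ in $\ell_1$-norm, and so changes each $g_v(x)$ by $O(L)$. By (3) and (5), we have $g_v(x)=O(\sigma n)$. Hence, by (2), $Q(x)$ changes by $O(L\sigma n+L^2)$. Both (4) and (5) remain true. ∎

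### A.3 Proof of Lemma 2

Suppose that at least $L+2$ elements are fractional, and choose a set $S$ of exactly $L+2$ of them. For each $v\in S$, choose distinct options $b_v,b'_v$ in the support of $y_v$. For $h\in\mathbb R^S$, consider adding $h_v$ to $y_v(b_v)$ and subtracting $h_v$ from $y_v(b'_v)$. This has three effects.

- $\Lambda$ changes by a linear function of $h$.
- $\Psi$ changes by a linear function of $h$, minus $2\|h\|_2^2$.
- $F$ changes by a linear function of $h$, plus a quadratic term whose $\ell_\infty$-norm is at most $4\sum_{\{u,v\}\in E:\,u,v\in S}|h_uh_v|\le2(L+1)\|h\|_2^2$.

Choose $h\ne0$ so that the linear parts for $\Lambda$ and $F$ vanish. This is possible because they impose $L+1$ homogeneous equations on $L+2$ unknowns. Choose the sign of $h$ so that the linear part for $\Psi$ is nonpositive. Then scale $h$ by the largest positive factor that keeps $y$ nonnegative, and make the change.

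Some support shrinks, $\Lambda$ is preserved, and $F$ moves by at most $L+1$ times the decrease in $\Psi$. After at most $(2L+1)n$ repetitions, at most $L+1$ elements are fractional. Since $\Psi\ge0$ throughout, the bound follows by summation. ∎

### A.4 Proof of Theorem 1

As explained in Section 4.1, we may assume (3). Suppose that Step 2 succeeds. We have $|X|\le rL=O(L^2/\sigma)=O(Ln^{1/5})$, and so
$$|X|\,\sigma^2n+|X|^2=O(L^2\sigma n).\tag{9}$$

**Step 3.** Let $\bar y$ be the assignment with $\bar y_v(0)=\rho$ and $\bar y_v(j,\pm)=\rho\epsilon(1\pm z_v^j)/2$ for every $v\in V$, including $v\in X$. These probabilities sum to $\rho(1+L\epsilon)=1$.

Suppose that $u$ and $v$ draw options independently from $\bar y$. Both draw $0$ with probability $\rho^2$, and they draw the same nonzero option with probability $\pi_{uv}=\rho^2\epsilon^2\sum_j(1+z_u^jz_v^j)/2$. By the definition of $\sigma$, the expectation of $\kappa_{uv}$ is
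$$\rho^2x_ux_v+\pi_{uv}-(1-\rho^2-\pi_{uv})=\rho^2\Big(x_ux_v+\epsilon^2\sum_jz_u^jz_v^j-\sigma^2\Big).$$
Hence (4) gives $F(x,\bar y)=O(L\sigma n)$.

Giving option $0$ to one element of $X$ changes $F$ by at most $2(1-\rho)n\le2\sigma^2n$. By (9), the assignment $y$ of Step 3 therefore satisfies
$$F(x,y)=O(L^2\sigma n),\qquad \Lambda(y)\le\sigma^2n,\qquad \Psi(y)\le(1-\rho^2)n\le2\sigma^2n.$$

**Step 4.** Lemma 2 changes $F$ by $O(L\sigma^2n)$ and preserves $\Lambda$. It leaves a set $R$ with $|R|\le L+1$ and $R\cap X=\emptyset$. We give option $0$ to the elements of $R$ one at a time. The bound $\Lambda(y)\le\sigma^2n$ holds throughout.

Consider the turn of $v\in R$, and write $t_u=1-y_u(0)$, so that $\sum_ut_u\le\sigma^2n$. The terms of $F$ that involve $v$ sum to $\sum_by_v(b)F_v(b)$, where
$$F_v(0)=\sum_ua(u,v)\big((1-t_u)x_ux_v-t_u\big)=x_vg_v(x)+O(\sigma^2n)=O(\sigma n),$$
$$F_v(b)=\sum_ua(u,v)\big(2y_u(b)-1\big)=-d_v+O(\sigma^2n)\qquad(b\ne0).$$
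Giving option $0$ to $v$ thus changes $F$ by $t_vd_v+O(\sigma n)$. After Step 4, no element is fractional and
$$F(x,y)=e+O(L^2\sigma n).\tag{10}$$

**Step 5.** We first check that the polytope is nonempty. Let $v\in R$. Since $v\notin X$, each of the $r$ disjoint spanners represents $d_v$ with coefficients in $[-2,2]$. Averaging these representations expresses $d_v$ in terms of $(d_u)_{u\in X}$ with coefficients in $[-2/r,2/r]$. Therefore $e=\sum_{u\in X}c_ud_u$ with $|c_u|\le2(L+1)/r\le\sigma/2$. The point with coordinates $\sigma-c_u/\sigma$ lies in $[-1,1]^X$ and satisfies the equations.

The polytope is cut out of the cube by $L$ equations, so its vertex $x'$ has at most $L$ coordinates outside $\{\pm1\}$. Let $h$ be the change made to $x$ in Step 5. It is supported on $X$ and satisfies $\|h\|_\infty\le2$. Since $\|d_u\|_\infty\le n$,
$$\sigma\sum_{u\in X}h_ud_u=-e+O(L\sigma n).\tag{11}$$

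Let $P\supseteq X$ be the set of elements with option $0$, and let $\tilde x$ agree with $x$ on $P$ and vanish elsewhere. Then $F(x,y)$ equals $Q(\tilde x)$ plus a vector that does not depend on $x$. Since $|V\setminus P|\le\sigma^2n$, relations (3) and (5) give $g_u(\tilde x)=\sigma d_u+O(\sigma^2n)$. By (2),
$$F(x+h,y)-F(x,y)=\sigma\sum_{u\in X}h_ud_u+O\big(|X|\sigma^2n+|X|^2\big).$$

Combining this with (9), (10), and (11), we obtain
$$M(\mathcal C)=F(x+h,y)=O(L^2\sigma n)=O(L^3n^{4/5}).$$
The theorem follows from (1). Every step runs in polynomial time, and the output has at most $2L+2$ clusters. ∎

## B OMITTED CONTENTS IN SECTION 5

For $f\colon V\to\mathbb R$ and $C\subseteq V$, write $f(C)=\sum_{v\in C}f(v)$. For all $f,f'\colon V\to\mathbb R$, summing over ordered pairs of distinct elements gives
$$\sum_{u\ne v}f(u)f'(v)s_{\mathcal C}(u,v)=2\sum_{C\in\mathcal C}f(C)f'(C)-f(V)f'(V)-\sum_vf(v)f'(v).\tag{12}$$
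Let $\Gamma_{ij}=\sum_{C\in\mathcal C}f_i(C)f_j(C)$. The functions $f_i$ have disjoint supports and sum to zero, so (12) gives
$$\Phi_{ii}=\Gamma_{ii}-k/2,\qquad \Phi_{ij}=2\Gamma_{ij}\quad(i\ne j).\tag{13}$$

### B.1 Proof of Theorem 2

Suppose that for some clustering $\mathcal C$, the fourth margin in (6) is at least $-k/5$ and the other five are at least $-k/10$. We derive a contradiction. By (1), this shows that every clustering has excess greater than $k/20\ge n^{4/5}/21$.

For $C\in\mathcal C$, let $\alpha_C=|A\cap C|/(2k)$ and $\beta_C=|B\cap C|/N$. Let $C_1$ be the cluster containing $o$. Let $C_2$ maximize $\alpha_C$ among the other clusters, with $C_2=\emptyset$ if there are none. Put
$$\tau=1-\alpha_{C_1}-\alpha_{C_2},\qquad \gamma=\alpha_{C_1}-\alpha_{C_2},\qquad \theta=2\beta_{C_1}-1=S_{oB}/N.$$

**A lower bound on $\tau$.** By (13), the first three layers give $\Gamma_{12}\ge-k/20$ and $\Gamma_{ii}\ge2k/5+2\Gamma_{12}$ for $i=1,2$. Hence
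$$\Gamma_{ii}-|\Gamma_{12}|\ge\frac{2k}5+2\Gamma_{12}-|\Gamma_{12}|\ge\frac{2k}5-\frac{3k}{20}=\frac k4,$$
and so $\Gamma\succeq(k/4)I$.

Choose a unit vector $c\in\mathbb R^2$ such that $f=c_1f_1+c_2f_2$ satisfies $f(C_1)=0$. The function $f$ is supported on $A$ and satisfies $|f(v)|\le1$. Therefore $\sum_{C\ne C_1,C_2}|f(C)|\le2k\tau$. Since $f(V)=0$, we also have $|f(C_2)|\le2k\tau$. It follows that
$$\frac k4\le c^\top\Gamma c=\sum_Cf(C)^2\le2(2k\tau)^2,$$
and thus
$$\tau\ge\frac1{\sqrt{32k}}>\frac1{6\sqrt k}.\tag{14}$$

**An upper bound on $\tau$.** By the choice of $C_2$,
$$\frac{S_{AB}}{2kN}=2\sum_C\alpha_C\beta_C-1\le\alpha_{C_1}(1+\theta)+\alpha_{C_2}(1-\theta)-1=-\tau+\theta\gamma.$$
Applying (12) to the indicator function of $A$ gives
$$\frac{S_{AA}}{2k^2}=2\sum_C\alpha_C^2-1-\frac1{2k}\ge(1-\tau)^2+\gamma^2-1-\frac1{2k}\ge-2\tau+\gamma^2-\frac1{2k}.$$
Dividing the fourth margin by $2k^2$, we obtain
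$$-\frac1{10k}\le3\cdot\frac{S_{AB}}{2kN}-\frac{S_{AA}}{2k^2}\le-\tau+3\theta\gamma-\gamma^2+\frac1{2k}\le-\tau+\frac94\theta^2+\frac1{2k}.$$
The last two layers give $|\theta|\le k/(10N)$. Since $N\ge n/2\ge k^{5/4}/2$, we have $|\theta|\le k^{-1/4}/5$. Therefore
$$\tau\le\frac9{100\sqrt k}+\frac1k,$$
which contradicts (14) for large $k$.

**The unweighted instance.** Replace the fourth layer by two layers with margins $S_{AB}$ and $-S_{AA}$. If both are at least $-k/10$, then the old fourth margin is at least $-k/5$, because $3k\le N$. So every clustering has margin below $-k/10$ on one of the resulting seven layers.

These seven layers have coefficients in $\{0,\pm1\}$. Replace each by two unweighted layers, changing all zero coefficients to $+1$ in one and to $-1$ in the other. The old margin is the average of the two new ones. Hence one of the fourteen margins is below $-k/10$. ∎

### B.2 Proof of Corollary 1

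(i) This follows from Theorems 1 and 2 by duplicating layers.

(ii) Let $w^+_\ell$ be the indicator of the edges of the $\ell$-th graph, and let $w^-_\ell=0$. Then $\mathsf{Disagree}_\ell$ counts the cut edges, and Theorem 1 gives the upper bound.

For the lower bound, take the three graphs underlying $S_{oB}$, $S_{AB}$, and $S_{AA}$. Add the six graphs formed by the positive and the negative coefficients of $\Phi_{11}$, $\Phi_{22}$, and $\Phi_{12}$. Each margin in (6) is a linear combination of the margins of these nine graphs, with coefficients of total absolute value at most $4$. By Theorem 2, every partition has a margin of absolute value $\Omega(n^{4/5})$ on one of the nine. ∎

### B.3 Proof of Theorem 3

Let $k$ be the largest even integer not exceeding $n/q$. Take disjoint sets $A_1,\dots,A_q$ of size $k$, and define $f_i$ and $\Phi_{ij}$ as in Section 5.1. Use the $q^2$ layers with margins $\Phi_{ii}$ for $i\in[q]$ and $\pm\Phi_{ij}$ for $i<j$.

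Suppose that all margins are at least $-\mu$, where $\mu=k/(q+2)$. By (13), for every $i$,
$$\Gamma_{ii}-\sum_{j\ne i}|\Gamma_{ij}|\ge\frac k2-\mu-\frac{(q-1)\mu}2>0.$$
Thus $\Gamma$ is nonsingular, and the $q$ vectors $(f_i(C))_{C\in\mathcal C}$ are linearly independent. Each has coordinate sum zero, so $|\mathcal C|\ge q+1$. Every clustering with at most $q$ clusters therefore has excess greater than $\mu/2=\Omega(n/q^2)$. ∎

### B.4 Proof of Theorem 4

**Upper bound.** Let $x\in\{\pm1\}^V$ be uniformly random. By hypercontractivity (O'Donnell, 2014, Chapter 9), every polynomial $P$ of degree at most two satisfies $(\mathbb E|P(x)|^t)^{1/t}\le(t-1)(\mathbb EP(x)^2)^{1/2}$ for all $t\ge2$. Since $\mathbb EQ_\ell(x)^2\le n^2$, we get $\mathbb E\|Q(x)\|_\infty\le L^{1/t}tn$. Taking $t=2\log_2L$ gives the bound $O(n\log L)$.

**Lower bound.** We use the standard lower estimate for binomial tails: there is a constant $c_0$ such that for $m\ge n/4$ and $1\le t\le n/256$, a sum of $m$ independent uniform signs is at least $\sqrt{tn}$ with probability at least $e^{-c_0t}$. Let
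$$t=\min\Big\{\frac n{256},\ \frac1{c_0}\ln\frac{L-1}n\Big\}.$$
For a sufficiently large $C_0$, the assumption $C_0n\le L\le2^n$ implies that $t\ge52$ and $t=\Omega(\log(L/n))$.

Let the first layer have all coefficients equal to $+1$. For each of the other $L-1$ layers, draw an independent uniform $f\in\{\pm1\}^V$ and use the coefficients $-f(u)f(v)$.

Say that $f$ *hits* $S\subseteq V$ if $f(S)\ge\sqrt{tn}$ and $|f(V\setminus S)|\le2\sqrt n$. If $|S|\ge n/4$, this has probability at least $\frac34e^{-c_0t}$, by independence and Chebyshev's inequality. The probability that some such $S$ is hit by no layer is at most $2^ne^{-3n/4}<1$. Fix layers that hit every such $S$.

Consider any clustering. If all of its clusters have size below $n/4$, then by (12) the first margin is
$$\sum_C|C|^2-\frac{n^2}2-\frac n2\le-\frac{n^2}4\le-\frac{tn}8.$$
Otherwise, let $S$ be a cluster of size at least $n/4$, and let $f$ hit $S$. By (12), the margin of the layer of $f$ is
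$$-\sum_Cf(C)^2+\frac{f(V)^2}2+\frac n2\le-\frac{f(S)^2}4+\frac32f(V\setminus S)^2+\frac n2\le-\frac{tn}4+\frac{13n}2\le-\frac{tn}8.$$
Here we used $f(V)^2\le\frac32f(S)^2+3f(V\setminus S)^2$. In both cases the excess is at least $tn/16=\Omega(n\log(L/n))$. ∎
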